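\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Worst-Case Price of Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost and latency of straggler mitigation have been computed for particular models of task execution time, and the conclusions change with the model. This paper asks what can be guaranteed for all of them. We consider a job of $k$ tasks with i.i.d.\ execution times of mean $1$, as many servers as needed, and no overhead for coding or cancellation. Without mitigation, the expected cost is $k$ and the expected latency can be arbitrarily close to $k$. We answer four questions about these two expectations.
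1) What latency is always available at no additional cost? It is exactly the harmonic number $H_k$. An MDS code of suitable length achieves it, and no adaptive policy guarantees less.
2) What is available at a higher cost? We find the worst-case tradeoff curve over all adaptive policies as $k\to\infty$. In particular, latency and cost per task can always be kept at or below $e/2\approx1.36$ together, and no smaller constant works for all $k$.
3) Must the distribution be known? Not if the goal is a weighted sum of cost and latency. We construct a random code length under which this sum is the same for all distributions of mean $1$. For every $k$, it is minimax among codes launched without delay.
4) Is independence needed? Not for the weighted sum. We find its exact minimax value for codes launched without delay on a finite cluster, whose servers may have any joint distribution of execution times that is unaffected by the dispatcher's choices.
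\end{abstract}

\section{Introduction}
A distributed job is as slow as its slowest task. When a job has many tasks, a few of them usually run much longer than the others, and these \emph{stragglers} determine when it finishes \cite{DeanB13}. Systems respond by replicating tasks, by relaunching the slow ones, or by adding erasure coded tasks so that any $k$ results out of $n$ suffice \cite{LeeLPPR18}. Each remedy is judged by its \emph{latency}, the time until the job completes, and by its \emph{cost}, the total server time it consumes.

Akta\c{s} and Soljanin \cite{AktasS19}, continuing their work with Peng \cite{AktasPS17}, derived both metrics for these remedies under shifted exponential and Pareto execution times. They found that heavy tails allow \emph{latency reduction at no cost}, because the time saved by cancelling stragglers can pay for the redundant tasks. Wang, Joshi and Wornell \cite{WangJW15} analyzed replication at a single forking time, and Badita, Parag and Aggarwal \cite{BaditaPA20} allowed several. Whether replication raises or lowers the cost has been related to log-concavity or log-convexity of the tail \cite{JoshiSW17} and, for two copies of one task, to the Gini coefficient \cite{AdegbindinDP26}. In these works the distribution is given first, and the performance follows from its shape.

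These findings point in two directions. More variability makes an unprotected job slower, but it also makes protection cheaper. It is therefore not clear which distribution is the worst \emph{after} mitigation, or how bad it is. This is the question we study. We fix only the mean execution time, let the system respond as well as it can, and compare the outcome with that of a system without variability.

There is a large literature on distribution-free bounds for a single order statistic, including sharp bounds in terms of the mean \cite{Papadatos97} and of the first two moments \cite{BertsimasNT06}. Bounds of this kind concern the latency of a code of fixed length. With mean $1$, a code of length about $rk$ has cost per task at most $r$ and latency at most $r/(r-1)$, and for large $k$ neither bound can be improved by itself. This gives a factor of $2$ in both metrics, or a latency of $101$ for $1\%$ additional cost. However, the two bounds are approached by different distributions. By treating the metrics jointly, we lower the first number to $e/2$ and the second to less than $3.9$. We also show that the resulting tradeoff is optimal at scale among all policies. To our knowledge, this worst-case tradeoff has not been studied before.

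The analysis borrows several ideas. The cost of a coded job is the total time on test of reliability theory \cite{BarlowC75}. Our basic identity is a relative of the classical recurrences for order statistics, which are known to need only exchangeability \cite{DavidJ68}. Randomizing so that all inputs are equally bad is the standard way to solve the ski rental problem \cite{KarlinMMO94}. Finally, the bound $\E[\max_{i\le k}X_i]\le H_k\E[X]$ is classical for distributions that are new better than used in expectation \cite{MarshallP70}. Our first theorem shows that redundancy which costs nothing can take the place of that assumption.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:nocost} compares coding, replication and relaunch when no additional cost is allowed. Sec.~\ref{sec:zero} solves the worst-case problem for codes launched without delay, and Sec.~\ref{sec:adaptive} shows that adaptive policies do no better at scale. Sec.~\ref{sec:dependent} removes the independence assumption, and Sec.~\ref{sec:conclusions} concludes. Proofs are in the Appendix.

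\vspace{0.5em}
\noindent\textbf{Summary of observations.}
Take i.i.d.\ execution times of mean $1$. The worst-case latency at no additional cost is $(k+1)/2$ for replication without delay, $\Theta(\sqrt k)$ for a single relaunch, $\Theta(\log k)$ for delayed replication, and $H_k$ for coding without delay. By this measure, waiting is essential for replication and of no use for coding. With any fixed percentage of additional cost, coding keeps the latency bounded uniformly in the distribution and in $k$. At scale, the worst-case tradeoff is symmetric in latency and cost per task. The distributions that attain it have bounded support, and one of them is the uniform distribution.

\section{System Model}
\label{sec:model}
We use the model of \cite{AktasS19} with task cancellation, but assume no parametric family. A job consists of $k\ge1$ tasks. Except in Sec.~\ref{sec:dependent}, servers are unlimited, and the $j$th task launched (initial or redundant) has execution time $X_j$, where $X_1,X_2,\dots$ are i.i.d.\ copies of a random variable $X\ge0$ with finite positive mean. We choose the unit of time so that
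\[ \E[X]=1. \]
Encoding, decoding and cancellation take no time. The lifetime $L_j$ of a task is the time it runs before it completes or is cancelled. We write $T$ for the job completion time and $C=\sum_jL_j$. \emph{Latency} and \emph{cost} mean $\E[T]$ and $\E[C]$, where the expectation includes any randomization by the system.

Under \emph{zero-delay coding} with length $n\ge k$, all $n$ tasks of an MDS code are launched at time $0$, and those still running are cancelled at the $k$th completion. With $X_{n:k}$ the $k$th smallest of $X_1,\dots,X_n$,
\[ T_n=X_{n:k},\qquad C_n=\sum_{j=1}^n\min\{X_j,T_n\}. \]
The length may be drawn at random, independently of the execution times.

A general \emph{policy} may launch and cancel tasks at any times. It may use the distribution of $X$, the completions seen so far, and private randomness. The job ends at the $k$th completion. We require that this occurs almost surely after finitely many launches, and we regard a task cancelled at the instant of its launch as never launched. Letting any $k$ completions suffice can only help the policy. Our lower bounds for policies therefore cover every combination of replication, coding, delay and relaunch.

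\subsection{On the choice of benchmark}
If $X\equiv1$, the job has latency $1$ and cost $k$, and neither can be reduced. This is our benchmark. For any other $X$ of mean $1$, running the $k$ tasks without mitigation still costs $k$. Its latency is at most $k$, and tends to $k$ as $p\to0$ when $X$ equals $1/p$ with probability $p$ and $0$ otherwise. Fixing the mean thus fixes the baseline cost, while leaving the severity of stragglers open.

\subsection{Notation and Tools for Analysis}
Let $F$ be the distribution function of $X$, let $\bar F=1-F$, and let $s\ge0$ be the essential infimum of $X$. Let $H_n=\sum_{i=1}^n1/i$ with $H_0=0$. For $n\ge k$, put
\[ \ell_n=\frac{\E[C_n]}{n},\qquad \theta_n=\frac{n}{n-k+1}. \]
Thus $\ell_n$ is the mean lifetime of one task, and $\ell_k=\E[X]$. The sequence $\theta_n$ is nonincreasing with limit $1$. Our guarantees for coding rest on the following fact, by which the costs of all code lengths determine their latencies.

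\begin{lemma}\label{lm:identity}
Let $n\ge k$. If $X_1,\dots,X_{n+1}$ are exchangeable, nonnegative and integrable, then
\begin{equation}\label{eq:identity}
\E[T_n]-\E[T_{n+1}]=\theta_n(\ell_n-\ell_{n+1})\ge0.
\end{equation}
In the i.i.d.\ case, both $\E[T_n]$ and $\ell_n$ tend to $s$ as $n\to\infty$.
\end{lemma}

\section{Latency at No Cost}
\label{sec:nocost}
For Pareto execution times, \cite[Cor.~1]{AktasS19} studies the longest code whose cost does not exceed the baseline. We bound the latency of that code for every distribution. For a family of policies, define the \emph{worst-case latency at no cost} as
\[ \Lambda_k=\sup_{X:\,\E[X]=1}\ \inf\bigl\{\E[T]:\text{ policy in the family with }\E[C]\le k\bigr\}. \]
Each family below includes the option of applying no mitigation.

\begin{theorem}\label{thm:nocost}
Let execution times be i.i.d.\ with mean $1$.
\begin{enumerate}
\item If $n\ge k$ and $B>0$ satisfy $\E[C_n]\le kB\le\E[C_m]$ for all $m>n$, then
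\[ \E[T_n]\le B\,(H_n-H_{n-k}). \]
\item There is a length $n\ge k$, depending on $F$, with $\E[C_n]\le k$ and $\E[T_n]\le H_k$.
\item If $X=s+(1-s)Y$, where $0<s<1$ and $Y$ is exponential with mean $1$, then every policy with $\E[C]\le k$ has $\E[T]\ge s+(1-s)H_k$.
\end{enumerate}
Consequently, $\Lambda_k=H_k$ both for zero-delay coding and for the family of all policies.
\end{theorem}

There is no reason to use a code if a longer one is cheaper, since the longer one is also at least as fast. Part 1 says that every remaining code is at least as fast as it would be under the exponential distribution that gives it the same cost. This holds however heavy the tail of $X$ is. The other remedies analyzed in \cite{AktasS19} compare as follows.

\begin{theorem}\label{thm:others}
Let execution times be i.i.d.\ with mean $1$. In each family below, the parameters $c$ and $\Delta$ are deterministic and may depend on $F$ and $k$. All copies of a task are cancelled when one of them completes.
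\begin{enumerate}
\item If every task is launched at time $0$ together with $c$ replicas, then $\Lambda_k=(k+1)/2$.
\item If the tasks remaining at time $\Delta$ are cancelled and relaunched once, then $\sqrt k/4\le\Lambda_k\le2\sqrt k+\ln k$.
\item If each task remaining at time $\Delta$ is joined by $c$ replicas, then $H_k\le\Lambda_k\le6\ln k+2$.
\end{enumerate}
\end{theorem}

One guideline in \cite{AktasS19} is that delaying redundant tasks is not an effective way to save cost. For coding, Thm.~\ref{thm:nocost} gives an exact worst-case counterpart of this guideline. For replication the worst case behaves differently, since one well chosen delay brings the latency at no cost from linear to logarithmic in $k$.

\section{Cost vs.\ Latency of Zero-Delay Coding}
\label{sec:zero}
We now allow additional cost. For a weight $\lambda>0$, consider
\[ J_\lambda=\E[T]+\lambda\,\E[C]/k, \]
whose benchmark value is $1+\lambda$. Put $a=k/\lambda$ and
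\begin{equation}\label{eq:Vk}
\rho_i=\Bigl(1-\frac{a}{(i+a)(i+k)}\Bigr)^{-1},\qquad V_k(\lambda)=\lambda\prod_{i=1}^\infty\rho_i .
\end{equation}

\begin{theorem}\label{thm:zero}
Fix $k\ge1$ and $\lambda>0$. The formula
\begin{equation}\label{eq:law}
\Pr\{N\le n\}=\Phi_n:=\frac{n-k+1}{n-k+1+a}\prod_{i>n-k}\rho_i,\qquad n\ge k,
\end{equation}
defines a random length $N\ge k$ with $\E[N]=a(V_k(\lambda)-1)$.
\begin{enumerate}
\item For every i.i.d.\ execution time distribution of mean $1$, zero-delay coding with length $N$ has
\[ J_\lambda=V_k(\lambda). \]
\item There is a bounded distribution of mean $1$ under which every length $n\ge k$ has $J_\lambda=V_k(\lambda)$.
\end{enumerate}
Hence the best worst-case value of $J_\lambda$ for zero-delay coding is $V_k(\lambda)$, whether or not the length may depend on $F$.
\end{theorem}

Part 1 is an equality. Under \eqref{eq:law}, a change in the shape of $F$ moves the outcome along a straight line in the cost vs.\ latency plane, and whatever it adds to the latency is recovered in cost. The law \eqref{eq:law} involves no unit of time, so the system does not need to know even the mean.

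The product in \eqref{eq:Vk} has a simple limit. Define
\[ V(\lambda)=\lambda^{\lambda/(\lambda-1)}\quad(\lambda\ne1),\qquad V(1)=e. \]

\begin{lemma}\label{lm:V}
For all $k\ge1$ and $\lambda>0$, we have $e^{-1/k}V(\lambda)\le V_k(\lambda)<V(\lambda)$. The function $V$ is concave, and $V(\lambda)\le\frac e2(1+\lambda)$ with equality at $\lambda=1$.
\end{lemma}

For example, when $\lambda=1$ the code launches fewer than $(e-1)k$ tasks on average. Its latency plus cost per task is below $e$ for every $k$ and $F$, against a benchmark of $2$.

\section{Coding together with Delay and Relaunch}
\label{sec:adaptive}
A policy that observes the job can add tasks when progress is slow, cancel some when it is fast, and relaunch tasks repeatedly. We show that all of this improves the worst case by at most a vanishing fraction. For $q\in[0,1]$, let
\begin{equation}\label{eq:worst}
g(q)=\bigl(1+(\lambda-1)(1-q)\bigr)^{1/(\lambda-1)},\qquad \tau(q)=V(\lambda)-\lambda g(q),
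\end{equation}
with $g(q)=e^{1-q}$ when $\lambda=1$. Let $F_\lambda$ be the distribution with quantile function $\tau$. It is supported on $[0,V(\lambda)-\lambda]$ and does not depend on $k$. For instance, $F_2$ is uniform on $[0,2]$.

\begin{theorem}\label{thm:adaptive}
For every $\lambda>0$, the distribution $F_\lambda$ has mean $1$. If execution times are i.i.d.\ with distribution $F_\lambda$, then for every $k\ge1$, every policy has
\[ J_\lambda\ \ge\ V(\lambda)\left(1-\frac{\pi}{2\sqrt{k\max\{1,\lambda\}}}\right). \]
\end{theorem}

Thms.~\ref{thm:zero} and \ref{thm:adaptive} together determine the worst-case tradeoff at scale. For $r>1$, define
\[ W(r)=\max_{\lambda>0}\bigl(V(\lambda)-\lambda r\bigr). \]

\begin{corollary}\label{cor:frontier}
Fix $r>1$, and let execution times be i.i.d.\ with mean $1$.
\begin{enumerate}
\item For every $k$ and $F$, zero-delay coding that randomizes between at most two lengths, chosen according to $F$, achieves $\E[C]\le rk$ and $\E[T]\le W(r)$.
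\item There is a distribution, depending only on $r$, under which every policy with $\E[C]\le rk$ has $\E[T]\ge W(r)-O(k^{-1/2})$. The implied constant depends only on $r$.
\item The smallest $\gamma$ such that $\E[T]\le\gamma$ and $\E[C]\le\gamma k$ can be achieved together, for all $k$ and $F$, is $\gamma=e/2$.
\end{enumerate}
\end{corollary}

Since $V$ is concave, the curve is traced by $r=V'(\lambda)$ and $W=V(\lambda)-\lambda V'(\lambda)$, that is,
\[ r=V(\lambda)\frac{\lambda-1-\ln\lambda}{(\lambda-1)^2},\qquad W=V(\lambda)\frac{\lambda\ln\lambda-\lambda+1}{(\lambda-1)^2}. \]
Some rounded values follow.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Weight $\lambda$ & $100$ & $10$ & $2$ & $1$ & $1/2$ & $1/10$\\
\midrule
Cost per task $r$ & $1.009$ & $1.068$ & $1.227$ & $1.359$ & $1.545$ & $2.24$\\
Latency $W(r)$ & $3.86$ & $2.24$ & $1.545$ & $1.359$ & $1.227$ & $1.068$\\
\bottomrule
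\end{tabular}
\end{center}
Because $V(\lambda)=\lambda V(1/\lambda)$, replacing $\lambda$ by $1/\lambda$ exchanges the two coordinates, so that $W(W(r))=r$. Also $V(\lambda)=\lambda+\ln\lambda+o(1)$ as $\lambda\to\infty$, which gives
\[ W(1+\varepsilon)=\ln(1/\varepsilon)-1+o(1)\qquad\text{as }\varepsilon\to0. \]
The bound for a code of fixed length, recalled in the Introduction, is $1+1/\varepsilon$.

\section{When Execution Times Are Not Independent}
\label{sec:dependent}
Real clusters are finite. Their servers differ, and shared resources slow many of them at once. Consider $M\ge k$ servers, and let $X_i\ge0$ be the time that server $i$ would need for a task of the job. We allow any joint distribution of $(X_1,\dots,X_M)$ with
\begin{equation}\label{eq:avg}
\frac1M\sum_{i=1}^M\E[X_i]=1.
\end{equation}
A \emph{zero-delay dispatcher} chooses a set of at least $k$ servers, independently of $(X_1,\dots,X_M)$. It launches one coded task on each at time $0$, and cancels the remaining tasks at the $k$th completion.

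\begin{theorem}\label{thm:cluster}
Fix $M\ge k\ge1$ and $\lambda>0$. Draw a length from \eqref{eq:law} conditioned on $N\le M$, and choose that many servers uniformly at random. For every joint distribution satisfying \eqref{eq:avg},
\[ J_\lambda\le V_{k,M}(\lambda):=\lambda\Bigl(1+\frac{a}{M-k+1}\Bigr)\prod_{i=1}^{M-k}\rho_i . \]
There is a joint distribution satisfying \eqref{eq:avg} under which every zero-delay dispatcher has $J_\lambda=V_{k,M}(\lambda)$.
\end{theorem}

As $M\to\infty$, the value $V_{k,M}(\lambda)$ tends to $V_k(\lambda)$. In a large cluster with random placement, dependence and heterogeneity therefore add almost nothing to the worst case. A moderate cluster already suffices. For $M>k$, the estimate \eqref{eq:rho} in the Appendix gives
\[ V_{k,M}(1)\le\frac{e^{1-k/M}}{1-k/M}, \]
which is below $2.83$ when $M=4k$.

This also bears on the observation in \cite[Sec.~IV]{AktasS19} that redundant load changes the tail of execution times. Suppose the load from other jobs alters the joint distribution in any way, while the choices made for the given job do not. Then the guarantee for that job changes only in proportion to the average mean execution time.

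\section{Conclusions}
\label{sec:conclusions}
We determined how much runtime variability of a given mean can hurt a job that is protected as well as possible. In the i.i.d.\ model:
i) At no additional cost, the worst-case latency is $H_k$ times the mean, and coding without delay attains it.
ii) At scale, the worst-case tradeoff is the curve $W$, which passes through $(e/2,e/2)$.
iii) Delay, relaunch and feedback do not improve this curve.
iv) For a weighted sum of cost and latency, a random code length gives the best zero-delay guarantee without any knowledge of the distribution. This last conclusion extends to finite clusters with dependent servers.

The analysis has limits. It concerns expected values, and it neglects the overheads of coding and cancellation. Adaptive policies can still be much better for particular distributions or small $k$. For finite $k$ and $\lambda$, we determine their worst-case value only up to a factor $1-O(k^{-1/2})$. The converse in Thm.~\ref{thm:cluster} covers only zero-delay dispatchers, and the constants in parts 2 and 3 of Thm.~\ref{thm:others} are not matched.

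\section{Appendix}
The lower bounds for policies use the following lemma. Let $D$ be the set of the $k$ tasks that complete, and let $v_j=F(L_j)$ be the quantile reached by task $j$.

\begin{lemma}\label{lm:martingale}
Let $F$ be absolutely continuous, and fix a policy. For a bounded measurable function $\varphi$ on $[0,1)$, put
\[ Z(\varphi)=\sum_{j\in D}\varphi(v_j)-\sum_j\int_0^{v_j}\frac{\varphi(v)}{1-v}\,dv, \]
where the second sum is over all launched tasks. There is a nonincreasing function $w\ge0$ with $\int_0^1w=k$, not depending on $\varphi$, such that
\[ \E[Z(\varphi)]=0,\qquad \E[Z(\varphi)^2]=\int_0^1\varphi(v)^2w(v)\,dv. \]
\end{lemma}
\begin{proof}
We use a standard fact \cite[Ch.~II]{ABGK93}. Consider counting processes with continuous compensators, no common jumps, and finite expected total count. Integrate uniformly bounded predictable processes against the compensated processes and add the results. This gives a square integrable martingale of mean zero, and its second moment is the expected sum of its squared jumps.

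Here the $j$th process counts the completion of task $j$, and the total count is $k$. Execution times are independent and the policy sees only the past. The intensity of the $j$th process is therefore $F'(x)/\bar F(x)$ while task $j$ is running with age $x$, and zero otherwise. Taking the integrand $\varphi(F(x))$ and substituting $v=F(x)$ gives $\E[Z(\varphi)]=0$ and $\E[Z(\varphi)^2]=\E\sum_{j\in D}\varphi(v_j)^2$.

For $j\in D$ we have $v_j=F(X_j)$, and $F(X_j)$ is uniform on $[0,1]$. So the last expectation equals $\int\varphi^2w$, where
\[ w(v)=\sum_j\Pr\{j\in D\mid F(X_j)=v\}. \]
Clearly $\int w=k$. Now fix the private randomness and all execution times except $X_j$. If $j\in D$ when $X_j=x$, then also $j\in D$ when $X_j=x'<x$, because the two executions agree until task $j$ reaches age $x'$. Hence each term of $w$ is nonincreasing.
\end{proof}

We also use Chebyshev's integral inequality: if $f_1$ is nonincreasing and $f_2$ is nondecreasing on $[0,u]$, then $\int_0^uf_1f_2\le u^{-1}\int_0^uf_1\int_0^uf_2$.

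\subsection{Proof of Lemma~\ref{lm:identity}}
We compare the effects of one additional coded task on the latency and on the lifetime of task $1$.
\begin{proof}
Fix $t\ge0$, and call task $j$ done if $X_j\le t$. Let $p(t)$ be the probability that, among tasks $1,\dots,n+1$, those that are done form a prescribed set of size $k$. By exchangeability, $p(t)$ does not depend on the set.

The event $T_{n+1}\le t<T_n$ occurs exactly when task $n+1$ and exactly $k-1$ of the first $n$ tasks are done. Its probability is $\binom n{k-1}p(t)$. The event
\[ \min\{X_1,T_{n+1}\}\le t<\min\{X_1,T_n\} \]
occurs exactly when, in addition, task $1$ is not done. Its probability is $\binom{n-1}{k-1}p(t)$. The ratio of the two binomial coefficients is $\theta_n$, and $\ell_n=\E[\min\{X_1,T_n\}]$. Integrating over $t$ proves \eqref{eq:identity}.

In the i.i.d.\ case, $T_n$ decreases to $s$ almost surely, and so does $\min\{X_1,T_n\}$. Both are at most $X_1+\dots+X_k$, so their expectations converge to $s$.
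\end{proof}

\subsection{Proof of Theorem~\ref{thm:nocost}}
The upper bounds come from writing the latency as a linear function of the costs.
\begin{proof}
\textbf{Part 1.} Summing \eqref{eq:identity} from $n$ to $M-1$ and rearranging gives
\[ \E[T_n]=\theta_n\ell_n-\sum_{m=n+1}^{M}(\theta_{m-1}-\theta_m)\ell_m+\bigl(\E[T_M]-\theta_M\ell_M\bigr). \]
The last bracket tends to $0$ as $M\to\infty$. Thus, for every distribution of finite mean,
\begin{equation}\label{eq:abel}
\E[T_n]=\theta_n\ell_n-\sum_{m>n}(\theta_{m-1}-\theta_m)\ell_m .
\end{equation}
By hypothesis, $\ell_n\le kB/n$, and $\ell_m\ge kB/m$ for $m>n$. Since $\theta_{m-1}\ge\theta_m$, the right side of \eqref{eq:abel} does not decrease when each $\ell_m$ with $m\ge n$ is replaced by $kB/m$. These are the values of $\ell_m$ for the exponential distribution of mean $B$, whose latency is $B(H_n-H_{n-k})$ \cite[Thm.~5]{AktasS19}. Applying \eqref{eq:abel} to that distribution proves the claim.

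\textbf{Part 2.} The set $\{n:\E[C_n]\le k\}$ contains $k$. If it has a largest element $n$, part 1 with $B=1$ gives $\E[T_n]\le H_n-H_{n-k}\le H_k$. Otherwise $\ell_n\le k/n$ for infinitely many $n$. Then $s=0$ and $\E[T_n]\to0$, so any large enough element of the set will do.

\textbf{Part 3.} Here $\int_0^{v_j}dv/(1-v)=(L_j-s)^+/(1-s)$. Lemma~\ref{lm:martingale} with $\varphi=1$ gives $\E\sum_j(L_j-s)^+=k(1-s)$. Every completed task has $L_j\ge s$, so
\[ \E[C]=k(1-s)+\E\sum_j\min\{L_j,s\}=k+\E\sum_{j\notin D}\min\{L_j,s\}. \]
If $\E[C]\le k$, then almost surely no task outside $D$ is launched. Hence $D=\{1,\dots,k\}$ and $\E[T]\ge\E[X_{k:k}]=s+(1-s)H_k$. Letting $s\to0$ and using part 2 gives $\Lambda_k=H_k$ for both families.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:others}}
Each upper bound shows that either the remedy is free and effective, or the job is already fast enough without it.
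\begin{proof}
Let $R(t)=\int_t^\infty\bar F$, so that $R(0)=1$ and $R'=-\bar F$ almost everywhere. Without mitigation, for every $t\ge0$,
\begin{equation}\label{eq:base}
\E[T]\le t+kR(t).
\end{equation}

\textbf{Zero-delay replication.} The cost with $c=1$ is $2k\int\bar F^2$. If $\int\bar F^2\le1/2$, this choice is free, and its latency is at most
\[ \int\min\{1,k\bar F^2\}\le\sqrt k\int\bar F=\sqrt k\le\frac{k+1}2. \]
If $\int\bar F^2>1/2$, the latency with $c=0$ is
\[ \int(1-F^k)\le\int\bar F\,\bigl(1+(k-1)F\bigr)=k-(k-1)\int\bar F^2\le\frac{k+1}2. \]
For the lower bound, let $X=1/2+Y$, where $Y=1/(2p)$ with probability $p$ and $Y=0$ otherwise. Every $c\ge1$ costs strictly more than $k(c+1)/2\ge k$, so only $c=0$ is free. Its latency is $1/2+(1-(1-p)^k)/(2p)$, which tends to $(k+1)/2$ as $p\to0$.

\textbf{One relaunch.} The cost per task is $1-R(\Delta)+\bar F(\Delta)$, so relaunching is free exactly when $\bar F(\Delta)\le R(\Delta)$. Bounding the longest fresh execution by the sum of all fresh executions gives
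\[ \E[T]\le\Delta+k\bar F(\Delta)\le\Delta+k/\Delta. \]
If some $\Delta\in[\sqrt k,\sqrt k+\ln k]$ is free, the upper bound follows. Otherwise $R'<-R$ almost everywhere on this interval, so $R(\sqrt k+\ln k)\le1/k$. Then \eqref{eq:base} bounds the latency without mitigation by $\sqrt k+\ln k+1$.

For the lower bound, take $p$ small. Let $X$ equal $\sqrt k$ with probability $1/(2\sqrt k)$, equal $1/(2p)$ with probability $p$, and equal $0$ otherwise. If $\Delta\ge\sqrt k$, or if there is no relaunch, then
\[ \E[T]\ge\sqrt k\Bigl(1-\bigl(1-\tfrac1{2\sqrt k}\bigr)^k\Bigr)\ge\sqrt k\,(1-e^{-1/2})>\sqrt k/4. \]
If $\Delta<\sqrt k$, then each task, independently and with probability at least $p/(2\sqrt k)$, is relaunched and then takes time $1/(2p)$. Hence
\[ \E[T]\ge\frac1{2p}\Bigl(1-\bigl(1-\tfrac p{2\sqrt k}\bigr)^k\Bigr). \]
This bound does not depend on $\Delta$, and it tends to $\sqrt k/4$ as $p\to0$.

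\textbf{Delayed replication.} The lower bound follows from Thm.~\ref{thm:nocost}. For the upper bound, put $h=3\ln k$. If $\bar F(h)=0$, the latency without mitigation is at most $h$. Otherwise
\[ \eta=\sup_{0\le t\le h}R(t)/\bar F(t) \]
is finite. We have $R'\le-R/\eta$ almost everywhere on $[0,h]$, and so $R(h)\le e^{-h/\eta}$. If $\eta\le3$, then \eqref{eq:base} gives latency at most $h+1$.

If $\eta>3$, take $c=\lceil\eta\rceil-2$, so that $c\ge\eta/3$ and $c+1<\eta$. Choose $\Delta\le h$ with $R(\Delta)\ge(c+1)\bar F(\Delta)$. After time $\Delta$, the $c+1$ copies of a remaining task run no longer than the execution time of one fixed fresh replica, whose mean is $1$. The cost per task is therefore at most
\[ 1-R(\Delta)+(c+1)\bar F(\Delta)\le1. \]
The job ends no later than $\Delta$ plus the maximum of $k$ variables with tail $\bar F^c$. Since $\bar F(h+1)\le R(h)$,
\[ \E[T]\le\Delta+h+1+k\int_{h+1}^\infty\bar F^c\le2h+1+kR(h)^c\le2h+1+ke^{-h/3}=6\ln k+2. \qedhere \]
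\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}
We first choose the length so that the distribution does not matter, and then choose the distribution so that the length does not matter.
\begin{proof}
\textbf{The law of $N$.} Write $j=n-k$. We have
\[ \theta_n+\frac na=\frac na\cdot\frac{j+1+a}{j+1}\quad(j\ge0),\qquad
\theta_{n-1}+\frac na=\frac{(j+a)(j+k)-a}{aj}=\frac na\cdot\frac{j+a}{j\rho_j}\quad(j\ge1). \]
Substituting \eqref{eq:law} gives
\begin{equation}\label{eq:balance}
\Phi_n\Bigl(\theta_n+\frac na\Bigr)=\frac na\prod_{i>j}\rho_i=\Phi_{n-1}\Bigl(\theta_{n-1}+\frac na\Bigr),
\end{equation}
where the first equality holds for $n\ge k$ and the second for $n>k$. Since $\theta_{n-1}\ge\theta_n$, the sequence $\Phi_n$ is nondecreasing. The product in \eqref{eq:Vk} converges, so $\Phi_n\to1$. Thus $N$ is well defined.

For $m\ge k$, let
\[ A_m=\E\bigl[(\theta_m+N/a)\one\{N\le m\}\bigr]. \]
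By \eqref{eq:balance}, $A_k=V_k(\lambda)$, and for $m>k$,
\[ A_m-A_{m-1}=\theta_m\Phi_m-\theta_{m-1}\Phi_{m-1}+\frac ma(\Phi_m-\Phi_{m-1})=0. \]
So $A_m=V_k(\lambda)$ for all $m$. Letting $m\to\infty$ shows that $A_\infty:=1+\E[N]/a$ also equals $V_k(\lambda)$. This gives the stated mean.

\textbf{Part 1.} Put $d_m=\ell_m-\ell_{m+1}\ge0$ for finite $m$, and put $d_\infty=s$ and $\theta_\infty=1$. By Lemma~\ref{lm:identity}, with sums that include $m=\infty$,
\[ \ell_n=\sum_{m\ge n}d_m,\qquad \E[T_n]=\sum_{m\ge n}\theta_md_m. \]
The value of $J_\lambda$ at length $n$ is
\begin{equation}\label{eq:Jn}
\E[T_n]+\frac na\,\ell_n=\sum_{m\ge n}\Bigl(\theta_m+\frac na\Bigr)d_m .
\end{equation}
Averaging over $N$ gives $\sum_{m\ge k}A_md_m=V_k(\lambda)\,\ell_k=V_k(\lambda)$.

\textbf{Part 2.} Let $\beta_1,\beta_2$ be the roots of $(z-a)(z-k)-a$. They are real, with sum $a+k$ and product $a(k-1)$, so they are nonnegative. Define $Q$ on $[0,1)$ by $Q(0)=0$ and
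\[ Q'(q)=(1-q)^{a-1}\,{}_2F_1(\beta_1,\beta_2;k+1;q)={}_2F_1(k+1-\beta_1,k+1-\beta_2;k+1;q). \]
The second equality is Euler's transformation \cite[eq.~15.8.1]{DLMF}. The first form shows that $Q'>0$. The second shows that $Q'(q)=\sum_ib_iq^i$, with $b_0=1$ and
\[ b_i=b_{i-1}\frac{(k+i-\beta_1)(k+i-\beta_2)}{i(k+i)}=b_{i-1}\Bigl(1-\frac{a(i+1)}{i(k+i)}\Bigr). \]
Put $y(q)=(1-q)Q'(q)$ and $\bar y(q)=q^{-1}\int_0^qy$. For $i\ge1$, the coefficient of $q^i$ in $aQ+y+(k-1)\bar y$ is
\[ \frac{a\,b_{i-1}}i+(b_i-b_{i-1})\frac{i+k}{i+1}=0. \]
Therefore
\begin{equation}\label{eq:flat}
aQ(q)+y(q)+(k-1)\bar y(q)=k,\qquad0<q<1.
\end{equation}
All three terms are nonnegative, so $Q$ and $y$ are bounded.

Let $X_j=Q(U_j)$, with $U_j$ i.i.d.\ uniform on $[0,1]$. Since $\int_0^{v_j}y(v)\,dv/(1-v)=Q(v_j)=L_j$, Lemma~\ref{lm:martingale} with $\varphi=y$ gives
\[ \E[C_n]=\E\sum_{i=1}^ky(U_{n:i}). \]
Given $U_{n:k}=q$, the $k-1$ smaller values are distributed as an i.i.d.\ uniform sample from $[0,q]$. Thus $a\E[T_n]+\E[C_n]$ is the expectation of the left side of \eqref{eq:flat} at $q=U_{n:k}$, which is $k$ for every $n$. Rescale $X$ to have mean $1$. Then $J_\lambda$ still does not depend on $n$, and by part 1 its common value is $V_k(\lambda)$.
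\end{proof}

\subsection{Proof of Lemma~\ref{lm:V}}
We compare the logarithm of the product in \eqref{eq:Vk} with an integral.
\begin{proof}
Let $f(x)=a/((x+a)(x+k))$. This function is decreasing, $f(0)=1/k$, and $\int_0^\infty f=\ln(V(\lambda)/\lambda)$. The function $-\ln(1-z)$ is convex and vanishes at $0$, so
\begin{equation}\label{eq:rho}
\ln\rho_i\le-\frac a{i+a}\ln\Bigl(1-\frac1{i+k}\Bigr)=\frac a{i+a}\int_{i-1}^i\frac{dx}{x+k}<\int_{i-1}^if.
\end{equation}
Also $\ln\rho_i\ge f(i)\ge\int_i^{i+1}f$. Summing over $i$ and using $\int_0^1f\le1/k$ proves both bounds on $V_k$. Next,
\[ V(\lambda)=e\cdot\exp\int_0^1\ln(1-x+\lambda x)\,dx . \]
So $V/e$ is a geometric mean of positive affine functions of $\lambda$, and is therefore concave. It is at most their arithmetic mean $(1+\lambda)/2$, with equality at $\lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}
We bound both metrics in terms of the greatest age reached by any task, and control the remaining error with Lemma~\ref{lm:martingale}.
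\begin{proof}
\textbf{The distribution.} Write $V=V(\lambda)$. The function $g$ in \eqref{eq:worst} decreases from $V/\lambda$ to $1$, so $\tau$ increases from $0$ to $V-\lambda$. Differentiation gives
\begin{equation}\label{eq:tau}
\tau'(q)=\frac{\lambda g(q)}{1+(\lambda-1)(1-q)},\qquad \bigl(qg(q)\bigr)'=(1-q)\tau'(q).
\end{equation}
Hence $F_\lambda$ is absolutely continuous and $\E[\min\{X,\tau(q)\}]=qg(q)$. In particular, $\E[X]=g(1)=1$. (Thus $g(q)$ is the mean time to finish a task that is restarted whenever it reaches age $\tau(q)$, the quantity minimized in \cite{LubySZ93}.)

\textbf{An identity for the cost.} We may assume $\E[C]<\infty$. Let
\[ \kappa(v)=\frac{1-vg(v)}{1-v}. \]
This is the mean residual execution time at age $\tau(v)$, so $0\le\kappa\le\tau(1)$. By \eqref{eq:tau}, $\kappa'=\kappa/(1-v)-\tau'$, and therefore
\[ \int_0^{v_j}\frac{\kappa(v)}{1-v}\,dv=\kappa(v_j)-1+L_j. \]
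It follows that $Z(\kappa)=k+\sum_{j\notin D}(1-\kappa(v_j))-C$. By Lemma~\ref{lm:martingale},
\begin{equation}\label{eq:cost}
\E[C]=k+\E\sum_{j\notin D}\bigl(g(v_j)-1\bigr)\frac{v_j}{1-v_j}.
\end{equation}

\textbf{Reduction to the oldest task.} Let
\[ U=\max_jv_j,\qquad S=\sum_{j\notin D}\frac{v_j}{1-v_j}. \]
No lifetime exceeds $T$, so $T\ge\tau(U)$. For every $j$, we also have $\lambda(g(v_j)-1)=\tau(1)-\tau(v_j)\ge\tau(1)-\tau(U)$. Using \eqref{eq:cost} and $\lambda+\tau(1)=V$,
\begin{align}
J_\lambda&\ge\E[\tau(U)]+\lambda+\frac1k\E\bigl[(\tau(1)-\tau(U))\,S\bigr]\notag\\
&=V-\frac1k\E\bigl[(\tau(1)-\tau(U))(k-S)\bigr]\notag\\
&\ge V-\frac1k\int_0^1\E\bigl[\one\{U\le u\}(k-S)^+\bigr]\tau'(u)\,du.\label{eq:reduction}
\end{align}

\textbf{The error term.} Fix $u\in(0,1)$, and let $\varphi_u(v)=\one\{v\le u\}/(1-v)$. On the event $U\le u$,
\[ Z(\varphi_u)=\sum_{j\in D}\frac1{1-v_j}-\sum_j\frac{v_j}{1-v_j}=k-S. \]
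By Lemma~\ref{lm:martingale} and Chebyshev's integral inequality,
\[ \E[Z(\varphi_u)^2]=\int_0^u\frac{w(v)}{(1-v)^2}\,dv\le\frac ku\cdot\frac u{1-u}=\frac k{1-u}. \]
Since $Z(\varphi_u)$ has mean zero, $\E[Z(\varphi_u)^+]=\frac12\E|Z(\varphi_u)|\le\frac12\sqrt{k/(1-u)}$. Substituting in \eqref{eq:reduction} gives
\[ J_\lambda\ge V-\frac{I}{2\sqrt k},\qquad I=\int_0^1\frac{\tau'(u)}{\sqrt{1-u}}\,du. \]

It remains to show that $I\le\pi V/\sqrt{\max\{1,\lambda\}}$. Use \eqref{eq:tau} and $\lambda g\le V$, and substitute $1-u=z^2/(1+z^2)$. This gives
\[ I\le V\int_0^\infty\frac{2\,dz}{\sqrt{1+z^2}\,(1+\lambda z^2)}\le\frac{\pi V}{\sqrt\lambda}, \]
which settles the case $\lambda\ge1$. If $\lambda<1$, then $\tau'$ is decreasing by \eqref{eq:tau}, and Chebyshev's integral inequality gives $I\le2\tau(1)\le\pi V$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:frontier}}
We pass from weighted sums to simultaneous bounds by convexity.
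\begin{proof}
As $\lambda\to0$ we have $V(\lambda)\to1$ and $V'(\lambda)\to\infty$. As $\lambda\to\infty$ we have $V(\lambda)/\lambda\to1$. So for $r>1$ the maximum defining $W(r)$ is attained, and $W(r)>1$.

\textbf{Part 1.} Let $K$ be the convex hull of the points $(\E[C_n]/k,\E[T_n])$, $n\ge k$, plus the nonnegative quadrant. Suppose that $(r,W(r))\notin K$. By separation, there are $\omega_1,\omega_2\ge0$, not both zero, such that
\[ \omega_1\E[C_n]/k+\omega_2\E[T_n]\ge\omega_1r+\omega_2W(r)\qquad\text{for all }n\ge k. \]
If $\omega_2=0$, this fails at $n=k$. If $\omega_1=0$, it fails for large $n$, because $\E[T_n]\to s\le1<W(r)$. Otherwise take $\lambda=\omega_1/\omega_2$. Then every length has
\[ J_\lambda\ge W(r)+\lambda r\ge V(\lambda)>V_k(\lambda), \]
which contradicts Thm.~\ref{thm:zero}.

Hence some point in the convex hull of finitely many of the points above is coordinatewise at most $(r,W(r))$. Move it downward to the boundary of that polygon. It is then a mixture of at most two vertices.

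\textbf{Part 2.} Take a maximizer $\lambda$ in the definition of $W(r)$. Under $F_\lambda$, Thm.~\ref{thm:adaptive} shows that $\E[C]\le rk$ implies
\[ \E[T]\ge W(r)-\frac{\pi V(\lambda)}{2\sqrt k}. \]

\textbf{Part 3.} Lemma~\ref{lm:V} gives $W(e/2)=e/2$, so $\gamma=e/2$ is achievable by part 1. Conversely, Thm.~\ref{thm:adaptive} with $\lambda=1$ gives $2\gamma\ge e\,(1-\pi/(2\sqrt k))$ for every $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cluster}}
Random placement makes the execution times exchangeable, which is all that \eqref{eq:identity} requires.
\begin{proof}
\textbf{Upper bound.} Relabel the servers by a uniformly random permutation, and let the code of length $n$ use the first $n$ of them. The relabelled times are exchangeable with mean $1$. Put $d_m=\ell_m-\ell_{m+1}$ for $k\le m<M$, and $d_M=\ell_M$.

At length $M$, at least $M-k+1$ tasks have lifetime $T_M$. Hence
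\begin{equation}\label{eq:last}
\E[T_M]\le\theta_M\ell_M.
\end{equation}
By \eqref{eq:identity} and \eqref{eq:last}, the relation \eqref{eq:Jn} now holds with ``$\le$'' and with the sum taken over $n\le m\le M$. Conditioning on $N\le M$ divides each $A_m$ with $m\le M$ by $\Phi_M$. Therefore
\[ J_\lambda\le\frac{V_k(\lambda)}{\Phi_M}\sum_{m=k}^Md_m=\frac{V_k(\lambda)}{\Phi_M}=V_{k,M}(\lambda), \]
with equality whenever \eqref{eq:last} is an equality.

\textbf{A worst-case cluster.} We define numbers $y_1,\dots,y_M$ recursively, writing $\bar y_i=(y_1+\dots+y_i)/i$ and $\bar y_0=0$. Let $y_1=\dots=y_{k-1}=0$ and $y_k=1$. For $k\le i<M$, let
\begin{equation}\label{eq:recursion}
\Bigl(1+\frac a{M-i}\Bigr)y_{i+1}=\Bigl(1-\frac{k-1}i\Bigr)y_i+\frac{k-1}i\,\bar y_{i-1}.
\end{equation}
All the $y_i$ are nonnegative. Put $x_0=0$ and $x_i=x_{i-1}+y_i/(M-i+1)$. Since $\bar y_i-\bar y_{i-1}=(y_i-\bar y_{i-1})/i$, the recursion \eqref{eq:recursion} says exactly that
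\[ \psi_i=ax_i+y_i+(k-1)\bar y_{i-1} \]
is constant for $k\le i\le M$.

Assign the times $x_1\le\dots\le x_M$ to the servers by a uniformly random permutation. Any $n$ servers chosen by the dispatcher then receive a uniformly random $n$-subset of the indices. Let $I_1<\dots<I_k$ be its $k$ smallest elements, so that $T=x_{I_k}$.

Let $K_i$ be the number of chosen indices that are at least $i$ if fewer than $k$ chosen indices are below $i$, and let $K_i=0$ otherwise. Then $C=\sum_i(x_i-x_{i-1})K_i$. Given which indices below $i$ are chosen, the probability that $i\in\{I_1,\dots,I_k\}$ is $K_i/(M-i+1)$. It follows that
\[ \E[C]=\E[y_{I_1}+\dots+y_{I_k}]. \]
Given $I_k$, the other $k-1$ indices form a uniformly random subset of $\{1,\dots,I_k-1\}$. So
\[ a\E[T]+\E[C]=\E[\psi_{I_k}]=\psi_k, \]
whatever set of servers is chosen.

Rescale the $x_i$ so that \eqref{eq:avg} holds. All zero-delay dispatchers then have the same value of $J_\lambda$. Since $x_1=\dots=x_{k-1}=0$, we have $C_M=(M-k+1)T_M$, so \eqref{eq:last} is an equality. The common value is therefore $V_{k,M}(\lambda)$.
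\end{proof}

\end{document}
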